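\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Vbox}{V^{\mathrm{box}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{About the number of terms needed to exchange expectation and supremum for conditional Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-2cm}

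\begin{abstract}
Martin justified the loss of a conditional Wasserstein GAN with discriminators of the form $\sum_{j\le N}g_j(y)f_j(x)$, in which the $g_j$ are indicators of boxes. With general $g_j$ these are projection discriminators. We determine how much of the loss $N$ terms can recover, exactly in the limit of large dimension $n$, when data and generator differ on a subspace of fixed dimension selected by the condition and are Gaussian on its complement. With indicators, even of arbitrary sets, nothing is recovered unless $\log N$ is of order $n$. With general $g_j$ the right order is $\sqrt n$, and the best discriminator sees the difference through a low-pass filter with cut-off frequency $\frac{2}{\pi}\frac{\log N}{\sqrt n}$. In particular, a generator that collapses one direction of standard Gaussian data is asymptotically invisible to all Lipschitz-1 projection discriminators of polynomial width.
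\end{abstract}

Let a condition $y$ be drawn from a distribution $\sigma$. Given $y$, let the data follow a distribution $\Pcal(y)$ on $X=\RR^n$, and let a generator produce the distribution $\Gcal(y)$. Write $\Wcal$ for the Wasserstein-1 distance and $\Dcal$ for the measurable functions $D(x,y)$ that are Lipschitz-1 in $x$. Conditional Wasserstein GANs in the sense of \cite{adler} rest on the identity
\begin{align}\label{eq:exchange}
\EE_{y}\big[\Wcal(\Pcal(y),\Gcal(y))\big]=\sup_{D\in\Dcal}J(D),\quad
J(D)=\EE_y\!\int\! D(\cdot,y)\,d(\Pcal(y)-\Gcal(y)).
\end{align}
Martin \cite{martin} proved \eqref{eq:exchange} for compactly supported $\sigma$, under continuity assumptions on data and generator. On compact domains these were removed in \cite{chemseddine}. Both results are qualitative.

The proof in \cite{martin} yields more than \eqref{eq:exchange}. It shows that the supremum can be restricted to finite sums
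\begin{align}\label{eq:width}
D(x,y)=\sum_{j=1}^N g_j(y)f_j(x),
\end{align}
where the $g_j$ are indicators of small boxes. With arbitrary measurable $g_j$ and $f_j$, \eqref{eq:width} is the projection discriminator of \cite{miyato}, and we say that $D$ has \emph{width} $N$. Let $V_N$ be the supremum of $J$ over all $D\in\Dcal$ of width $N$. Let $\Vbox_N\le V_N$ be the supremum over those whose $g_j$ are the indicators of a measurable partition, of any shape. How large must $N$ be before these numbers come close to \eqref{eq:exchange}?

We answer this for a family of examples, given in Assumptions \ref{ass:y} and \ref{ass:x} below, that is built from two arbitrary distributions $a,b$ on $\RR^k$. In this family \eqref{eq:exchange} equals $\Wcal(a,b)$ for every $n$. Define the band-limited Wasserstein distance
\begin{align}\label{eq:Wtau}
\Wcal_\tau(a,b)=\sup\Big\{\int f\,d(a-b):\ f\text{ Lipschitz-1},\ \supp\hat f\subseteq\{|\xi|\le\tau\}\Big\},
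\end{align}
where $\hat f$ is the distributional Fourier transform with kernel $e^{-i\langle\xi,u\rangle}$. Our main result, Theorem \ref{thm:width}, is that as $n\to\infty$
\begin{align*}
\frac{\log N}{\sqrt n}\to\lambda\in(0,\infty)\qquad\Longrightarrow\qquad V_N\to\Wcal_{2\lambda/\pi}(a,b).
\end{align*}
Theorem \ref{thm:box} gives the exact limit of $\Vbox_N$, which lives on the scale $\log N\asymp n$. For $\sqrt n\ll\log N\ll n$, general sums recover the whole loss and piecewise constant discriminators recover none of it. In fixed dimension, on the other hand, the rate in $N$ achieved by the boxes of \cite{martin} cannot be improved (Corollary \ref{cor:collapse}).

Lower bounds for sums like \eqref{eq:width} are usually obtained in mean square, compare \cite{yehudai,kamath,zhao}. For fixed accuracy such bounds are only polynomial in $n$ here, since a fixed Lipschitz function of $k$ Gaussian coordinates is close in mean square to a polynomial of bounded degree. The closest earlier work is in communication complexity. The orders $n$ and $\sqrt n$ are familiar, up to logarithms, from the classical and quantum complexity of the gap-Hamming problem \cite{chakrabarti,razborov}. From Razborov \cite{razborov} we take the idea of symmetrizing a bounded kernel of small trace norm, and from Lee and Shraibman \cite{lee} that of turning a Hilbert space factorization into low rank by a random projection. To the best of our knowledge the band-limited limit and its sharp constant are new, and no bound on $N$ was known for \eqref{eq:exchange} beyond counting boxes.

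Our examples are a conditional version of the spiked transport model \cite{nilesweed}, with a Gaussian complement as in \cite{diakonikolas}. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm and $\gamma_m$ for the standard Gaussian on $\RR^m$. For a distribution $a$ on $\RR^k$ and $v\in\RR^{m\times k}$ with $\|v\|\le1$, let
\begin{align*}
\mu_a^v=\text{law of }\ vu+(I-vv^T)^{1/2}z,\qquad u\sim a,\ z\sim\gamma_m\text{ independent}.
\end{align*}

\begin{assumption}\label{ass:y}
The integer $k\ge1$ is fixed, and $\sigma$ is the uniform distribution on the set of frames $K_Y=\{y\in\RR^{n\times k}:y^Ty=I\}$.\footnote{If a Lebesgue density is desired, replace $y$ by $yS$, with an independent positive definite matrix $S$ that has a density supported near $I$, and keep $\Pcal,\Gcal$ as functions of $y$. This changes neither $V_N$ (average the $g_j$ over $S$) nor $\Vbox_N$ (the best choice among $f_1,\dots,f_N$ depends on $y$ only).}
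\end{assumption}
\begin{assumption}\label{ass:x}
We have $\Pcal(y)=\mu_a^y$ and $\Gcal(y)=\mu_b^y$, where $a,b$ are fixed distributions on $\RR^k$ with finite first moments.
\end{assumption}

The generator $G((u,z),y)=yu+(I-yy^T)z$ obeys $\EE|G(\cdot,y)-G(\cdot,y')|\le(\EE|u|+2)|y-y'|$, and the data can be sampled in the same way. The hypotheses of \cite{martin} thus hold with Lipschitz constants that do not depend on $n$.

Let $v=y_0A$ be a polar decomposition, with a frame $y_0$. Then $\mu_a^v$ is the product of $\mu_a^A$ on the range of $y_0$ and a standard Gaussian on its complement. Hence
\begin{align}\label{eq:polar}
\Wcal(\mu_a^v,\mu_b^v)=\Wcal(\mu_a^A,\mu_b^A)\le\Wcal(a,b),\qquad A=(v^Tv)^{1/2},
\end{align}
with equality for $v\in K_Y$. Throughout we put $w=(I-yy^T)z$, with $z\sim\gamma_n$ independent of $y$. For $D\in\Dcal$ we then have
\begin{align}\label{eq:h}
J(D)=\int h_D\,d(a-b),\qquad h_D(u)=\EE\big[D(yu+w,y)-D(w,y)\big],
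\end{align}
where $h_D$ is Lipschitz-1 and $h_D(0)=0$.

Call \eqref{eq:width} \emph{smooth} if the $f_j$ are smooth and the $g_j$ are bounded. Such $D$ suffice for $V_N$. Indeed, subtract $D(0,y)$ and choose the $f_j$ among the sections $D(\cdot,y)$, as a basis of their span. The $g_j$ are then linear combinations of finitely many bounded functions $D(x_i,\cdot)$, and it remains to mollify in $x$. Constants $c,C>0$ may change from line to line and, unless indicated, depend on neither $n$ nor $N$.

The first lemma says that the rotation average of a bounded kernel of low rank is almost holomorphic.

\begin{lemma}\label{lem:disc}
Let $m\ge3$ and let $M(x,y)=\sum_{j=1}^K\phi_j(x)\psi_j(y)$ be a real kernel on $\Sph^{m-1}\times\Sph^{m-1}$ with $\phi_j$ continuous, $\psi_j$ bounded and measurable, and $|M|\le1$. Define $p$ by $p(\langle x,y\rangle)=\int_{O(m)}M(Ux,Uy)\,dU$. Let $0<\delta<\frac12$ and $\beta=2\sqrt K e^{-(m-1)\delta^2/2}$. There is a holomorphic function $q$ on $\{|\zeta|<1-2\delta\}$ with $|q-p|\le\beta$ at the real points of this disc and
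\begin{align*}
|q(\zeta)|\le(1+\beta)\exp\Big(\frac{2\log K}{\pi}\Big|\im\artanh\frac{\zeta}{1-2\delta}\Big|\Big).
\end{align*}
\end{lemma}
\begin{proof}
We may take the $\phi_j$ orthonormal for the uniform probability measure, so that $\sum_j\|\psi_j\|_{L^2}^2\le1$. Let $P_\ell$ be the Legendre polynomials of dimension $m$, with $P_\ell(1)=1$, and let a superscript $\ell$ denote the spherical harmonic component of degree $\ell$. The Funk--Hecke formula \cite[Ch.~2]{atkinson} gives
\begin{align*}
\int_{O(m)}\phi(Ux)\psi(Uy)\,dU=\sum_\ell\langle\phi^\ell,\psi^\ell\rangle P_\ell(\langle x,y\rangle)
\end{align*}
for polynomials $\phi,\psi$. For fixed $x,y$ both sides are continuous on $L^2\times L^2$, so the formula holds there too. Consequently $p=\sum_\ell c_\ell P_\ell$ with
$\sum_\ell|c_\ell|\le\sum_j\|\psi_j\|_{L^2}\le\sqrt K$.

The series $S(\zeta)=\sum_\ell c_\ell\zeta^\ell$ is thus bounded by $\sqrt K$ on the closed unit disc. Let $\xi$ be the first coordinate of a uniform point of $\Sph^{m-2}$. Laplace's formula $P_\ell(s)=\EE(s+i\xi\sqrt{1-s^2})^\ell$ \cite[Ch.~2]{atkinson} shows that $p(s)=\EE\,S(s+i\xi\sqrt{1-s^2})$. Put
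\begin{align*}
q(\zeta)=\EE\Big[S\big(\zeta+i\xi\sqrt{1-\zeta^2}\big)1_{|\xi|\le\delta}\Big].
\end{align*}
For $|\zeta|<1-2\delta$ the argument of $S$ has modulus at most $|\zeta|+\sqrt2\delta<1$. So $q$ is holomorphic and $|q|\le\sqrt K$. The event $|\xi|>\delta$ has probability at most $2e^{-(m-1)\delta^2/2}$ \cite[Lemma 2.2]{ball}, whence $|q-p|\le\beta$ at real points.

Finally, $q((1-2\delta)\tanh t)$ is bounded by $\sqrt K$ on the strip $|\im t|<\pi/4$ and by $1+\beta$ on the real axis. Hadamard's three lines theorem on each half of the strip gives the claim.
\end{proof}

We will use the Paley--Wiener--Schwartz theorem \cite[Thm.~7.3.1]{hormander} in both directions. It states that $\supp\hat f\subseteq\{|\xi|\le\tau\}$ if and only if $f$ extends to an entire function with
\begin{align}\label{eq:PW}
|f(\zeta)|\le C(1+|\zeta|)^Ce^{\tau|\im\zeta|}.
\end{align}

\begin{lemma}\label{lem:band}
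Let $D_n\in\Dcal$ be smooth of width $N_n$, with $\limsup(\log N_n)/\sqrt n\le\lambda<\infty$. If $h_{D_n}\to h$ pointwise along a subsequence, then $\supp\hat h\subseteq\{|\xi|\le2\lambda/\pi\}$.
\end{lemma}
\begin{proof}
We first study $h$ on a line. Replacing $D_n(x,y)$ by $D_n(x,yO)$ with $O\in O(k)$ rotates $h_{D_n}$. So it is enough to consider $\eta_n(t)=h_{D_n}(t,u_2,\dots,u_k)$ for fixed $u_2,\dots,u_k$.

Condition on the columns $y_2,\dots,y_k$ of $y$. Their orthogonal complement $E$ has dimension $m=n-k+1$. The column $y_1$ is uniform on the unit sphere of $E$, and given $y_1$ the vector $w$ is standard Gaussian on $E\cap y_1^\perp$. For $r>0$ the kernel
\begin{align*}
M_r(x,y_1)=\Big\langle y_1,(\nabla_xD_n)\Big(rx+\sum_{i\ge2}u_iy_i,\,y\Big)\Big\rangle
\end{align*}
on this sphere satisfies the hypotheses of Lemma \ref{lem:disc} with $K=nN_n$. Let $p_r,q_r$ be the resulting functions for $\delta=n^{-1/8}$ and large $n$, and extend $p_r$ by zero outside $[-1,1]$. By their construction they are measurable in $r,y_2,\dots,y_k$.

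Put $\rho=|w|$ and $\rho_t=\sqrt{t^2+\rho^2}$. Given $\rho$, the unit vectors $(ty_1+w)/\rho_t$ and $y_1$ have inner product $t/\rho_t$, and their joint law is invariant under the orthogonal group of $E$. Therefore
\begin{align*}
\eta_n'(t)=\EE\big[p_{\rho_t}(t/\rho_t)\big].
\end{align*}
The variable $\rho^2$ is independent of $y$ and has the $\chi^2_{n-k}$ density, which is unimodal and bounded by $C/\sqrt n$. Hence the laws of $\rho_t$ and $\rho$ differ by at most $Ct^2/\sqrt n$ in total variation.

Now let $r_n=(1-3\delta)\sqrt n$ and define the holomorphic function
\begin{align*}
H_n(\zeta)=\EE\big[q_\rho(\zeta/\rho)1_{\rho\ge(1-\delta)\sqrt n}\big],\qquad|\zeta|<r_n.
\end{align*}
The omitted event has probability $O(n^{-3/4})$ by Chebyshev's inequality. Since $\log K=O(\sqrt n)$, also $\beta=O(n^{-3/4})$. Integrating $\artanh'$ along a vertical segment shows $|\im\artanh\zeta|\le|\im\zeta|/(1-|\zeta|^2)$ on the unit disc. Altogether we obtain, for real $|t|<r_n$ and complex $|\zeta|<r_n$,
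\begin{align}
|\eta_n'(t)-H_n(t)|&\le C(1+t^2)/\sqrt n,\label{eq:close}\\
|H_n(\zeta)|&\le(1+\beta)\exp\Big(\frac{2\log K}{\pi r_n}\cdot\frac{|\im\zeta|}{1-|\zeta|^2/r_n^2}\Big).\label{eq:growth}
\end{align}

Let $\tau=2\lambda/\pi$. By Montel's theorem a further subsequence of $H_n$ converges locally uniformly to an entire function $H$ with $|H(\zeta)|\le e^{\tau|\im\zeta|}$. By \eqref{eq:close} the restriction of $h$ to our line is a primitive of $H$. It satisfies \eqref{eq:PW}, so its Fourier transform is supported in $[-\tau,\tau]$.

This holds for every line. Let $e$ be a unit vector and $\psi$ a Schwartz function with $\hat\psi$ compactly supported in $\{|\langle\xi,e\rangle|>\tau\}$. Then $h\psi$ has integral zero on each line parallel to $e$, and thus on $\RR^k$. So $\hat h$ vanishes on $\{|\langle\xi,e\rangle|>\tau\}$, and these open sets cover $\{|\xi|>\tau\}$.
\end{proof}

To see that the constant $2/\pi$ is attained we reverse the passage from the disc to the strip. In one variable this is the substitution $\artanh$, as in sinc approximation \cite{stenger}. Its radial extension to $k$ variables turns out to obey the same bound. We write $s\cdot s=\sum_is_i^2$ for $s\in\CC^k$.

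\begin{lemma}\label{lem:tube}
On the open unit ball of $\CC^k$ the holomorphic map $\Psi(s)=s\sum_{j\ge0}\frac{(s\cdot s)^j}{2j+1}$ satisfies $|\im\Psi(s)|\le\pi/4$.
\end{lemma}
\begin{proof}
By continuity we may assume $s\cdot s=\zeta^2\ne0$. Write $s=\zeta(e+ie')$ with $e,e'\in\RR^k$. Then $e\perp e'$, $|e|^2-|e'|^2=1$ and $|e|^2+|e'|^2\le|\zeta|^{-2}$. Write further $2\artanh\zeta=\alpha+i\vartheta$, so that
\begin{align*}
|\vartheta|<\frac\pi2,\qquad|\zeta|^2=\frac{\cosh\alpha-\cos\vartheta}{\cosh\alpha+\cos\vartheta}.
\end{align*}
As $2\Psi(s)=(\alpha+i\vartheta)(e+ie')$, we get
\begin{align*}
4|\im\Psi(s)|^2=\vartheta^2|e|^2+\alpha^2|e'|^2\le\frac{\vartheta^2\cosh\alpha+\alpha^2\cos\vartheta}{\cosh\alpha-\cos\vartheta}.
\end{align*}
The right hand side is at most $\pi^2/4$ if and only if
$(1+4\alpha^2/\pi^2)\cos\vartheta\le(1-4\vartheta^2/\pi^2)\cosh\alpha$.
This is true, because Euler's product for the cosine gives $0<\cos\vartheta\le1-4\vartheta^2/\pi^2$ and $\cosh\alpha\ge1+4\alpha^2/\pi^2$.
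\end{proof}

Our discriminator will be piecewise constant in $y$, like the one in \cite{martin}, on as many as $e^{O(n\log n)}$ cells. The next lemma lets the functions used on these cells span a much smaller space. It relies on Kellogg's inequality \cite{kellogg}: a real polynomial $F$ of degree at most $\ell$ satisfies $\max|\nabla F|\le\ell^2\max|F|$ on the Euclidean unit ball.

\begin{lemma}\label{lem:compress}
Let $T$ be a real polynomial in $k$ variables of degree at most $n$ whose homogeneous parts are bounded by $B\ge1$ on the unit ball of $\CC^k$. Let $y^1,\dots,y^L\in K_Y$ with $\log L\le n^2$. There are polynomials $F_1,\dots,F_L$ on $\RR^n$ that span a space of dimension at most $Cn^{k+8}B^2$, with $C$ depending on $k$ only, such that
\begin{align*}
\big|\nabla_x\big[F_j(x)-T((y^j)^Tx)\big]\big|\le1/n\qquad\text{for }|x|\le1.
\end{align*}
\end{lemma}
\begin{proof}
Write the part of degree $\ell$ as $T_\ell(s)=\sum_{|\alpha|=\ell}c_\alpha s^\alpha=\langle t_\ell,s^{\otimes\ell}\rangle$ with a symmetric tensor $t_\ell$, so that $|t_\ell|^2=\sum c_\alpha^2\,\alpha!/\ell!$. On the unit sphere of $\CC^k$ the monomials are orthogonal, with mean square $(k-1)!\,\alpha!/(k-1+\ell)!$ \cite[\S1.4]{rudin}. Hence $|t_\ell|^2\le\binom{\ell+k-1}{k-1}B^2\le(n+1)^{k-1}B^2$.

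With $\Phi(x)=(x^{\otimes\ell})_{\ell=0}^n$ and $\theta_j=((y^j)^{\otimes\ell}t_\ell)_{\ell=0}^n$ we have, for $|x|\le1$,
\begin{align*}
T((y^j)^Tx)=\langle\theta_j,\Phi(x)\rangle,\qquad|\theta_j|^2\le(n+1)^kB^2,\qquad|\partial_i\Phi(x)|^2\le n^3.
\end{align*}
Take a $\frac1{2n^2}$-net of the unit ball of $\RR^n$ with at most $(1+4n^2)^n$ points. By the Johnson--Lindenstrauss lemma \cite{jl} and polarization, for any $L'\ge2$ vectors and $\eps<1$ there is a linear map $Q$ of rank at most $C\eps^{-2}\log L'$ with $|\langle Qv,Qv'\rangle-\langle v,v'\rangle|\le\eps|v||v'|$ for all pairs of them. Apply this to the $\theta_j$ and to the $\partial_i\Phi(x)$ with $x$ in the net, with $\eps^{-1}=2n^3(n+1)^{k/2}B$.

The polynomials $F_j(x)=\langle Q\theta_j,Q\Phi(x)\rangle$ span a space of the stated dimension. Each partial derivative of $F_j-\langle\theta_j,\Phi\rangle$ has degree at most $n$ and is bounded by $\frac12n^{-3/2}$ on the net. By Kellogg's inequality it is bounded by $n^{-3/2}$ on the ball.
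\end{proof}

\begin{theorem}\label{thm:width}
Let Assumptions \ref{ass:y} and \ref{ass:x} hold. If $n\to\infty$ and $(\log N)/\sqrt n\to\lambda\in(0,\infty)$, then
\begin{align*}
V_N\to\Wcal_{2\lambda/\pi}(a,b).
\end{align*}
\end{theorem}
\begin{proof}
Take smooth $D_n\in\Dcal$ of width $N$ with $J(D_n)\ge V_N-1/n$, and a subsequence along which $V_N$ tends to its upper limit. By the Arzel\`a--Ascoli theorem we may assume that $h_{D_n}$ converges pointwise to a Lipschitz-1 function $h$. Since $|h_{D_n}(u)|\le|u|$, \eqref{eq:h} and Lemma \ref{lem:band} give
\begin{align*}
\limsup V_N=\int h\,d(a-b)\le\Wcal_{2\lambda/\pi}(a,b).
\end{align*}

For the converse let $f$ be admissible in \eqref{eq:Wtau} for some $\tau<2\lambda/\pi$, with $f(0)=0$. We show that $\liminf V_N\ge\int f\,d(a-b)$. The case $\tau=2\lambda/\pi$ then follows by considering $f(t\,\cdot)$ with $t\uparrow1$. Fix $\delta>0$ so small that $\frac{\pi\tau}{2}\cdot\frac{1+\delta}{1-\delta}<\lambda$, and put $\varrho=1-\delta$ and $R=(1+\delta)\sqrt n$.

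There is a real polynomial $\chi$ on $\RR^k$, independent of $n$, with $\chi(0)=1$ and
\begin{align}\label{eq:cutoff}
\frac{|\chi(s)|}{1-|s|^2}+|\nabla\chi(s)|\artanh|s|\le1+\delta\qquad\text{for }|s|\le\varrho.
\end{align}
To see this, take a smooth $\psi:\RR\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\eps$ the smooth function $\psi(\log|s|/\log\eps)$ equals $1$ near the origin and satisfies \eqref{eq:cutoff} with $1+\delta/2$ on the right. Now approximate it by polynomials in $C^1$. Define
\begin{align*}
\varphi(s)=\frac1R\,\chi(\varrho s)\,f\Big(\frac R\varrho\Psi(\varrho s)\Big).
\end{align*}
This function has three properties.
\begin{itemize}
\item[(i)] As $\Psi'(0)=I$, we have $R\varphi(u/R)\to f(u)$ for each $u\in\RR^k$. Moreover $\varphi(0)=0$.
\item[(ii)] For real $s$ we have $|\Psi(s)|=\artanh|s|$ and $\|\Psi'(s)\|=1/(1-|s|^2)$. Since $|f(u)|\le|u|$, \eqref{eq:cutoff} gives $|\nabla\varphi|\le1+\delta$ on the real unit ball.
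\item[(iii)] As $\varrho(1+\delta)<1$, $\varphi$ is holomorphic near the complex ball $|s|\le1+\delta$. By \eqref{eq:PW} and Lemma \ref{lem:tube} it is bounded on this ball by $B=n^C\exp(\frac{\pi\tau R}{4\varrho})$.
\end{itemize}
By (iii) and Cauchy's estimate, the part of degree $\ell$ in the Taylor series of $\varphi$ is bounded by $B(1+\delta)^{-\ell}$ on the complex unit ball. Let $T$ be the Taylor polynomial of degree $n$. On the real unit ball Kellogg's inequality gives
\begin{align*}
|\nabla(\varphi-T)|\le B\sum_{\ell>n}\ell^2(1+\delta)^{-\ell}=o(1),
\end{align*}
because $\log B=O(\sqrt n)$.

Choose a $\frac1n$-net $y^1,\dots,y^L$ of $K_Y$ with $\log L\le Cn\log n$, and a measurable partition with $|y-y^j|\le1/n$ on the cell $C_j$. Let $F_j$ be given by Lemma \ref{lem:compress}, and let $\mathrm{pr}$ be the nearest point map onto the unit ball of $\RR^n$. Set
\begin{align*}
D(x,y)=\frac{R}{1+2\delta}\sum_{j=1}^L1_{C_j}(y)\,F_j\big(\mathrm{pr}(x/R)\big).
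\end{align*}
By (ii), $|\nabla F_j|\le1+\delta+o(1)$ on the unit ball, so $D\in\Dcal$ for large $n$. Expanding the $F_j$ in a basis of their span shows that, for large $n$, $D$ has width at most
\begin{align*}
Cn^{k+8}B^2=\exp\Big(\Big(\frac{\pi\tau}2\cdot\frac{1+\delta}{1-\delta}+o(1)\Big)\sqrt n\Big)\le N.
\end{align*}

Fix $u\in\RR^k$. The event $|w|+|u|\le R$ has probability $1-o(1)$. On this event, and for $y\in C_j$, the vectors $(y^j)^T(yu+w)$ and $(y^j)^Tw$ are within $R/n=o(1)$ of $u$ and $0$, respectively. The gradient bounds above then yield
\begin{align*}
(1+2\delta)\big(D(yu+w,y)-D(w,y)\big)=R\varphi(u/R)+o(1)
\end{align*}
uniformly on the event. Off the event the left hand side is bounded by $(1+2\delta)|u|$. By (i), $h_D(u)\to f(u)/(1+2\delta)$. Dominated convergence in \eqref{eq:h} gives $\liminf V_N\ge(1+2\delta)^{-1}\int f\,d(a-b)$, and we let $\delta\to0$.
\end{proof}

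Convolving $f$ with a dilated band-limited probability density of finite first moment shows
\begin{align}\label{eq:jackson}
\Wcal(a,b)-\Wcal_\tau(a,b)\le C/\tau.
\end{align}
Thus $V_N\to\Wcal(a,b)$ whenever $(\log N)/\sqrt n\to\infty$.

The transition can be abrupt. Take $k=1$ and $0<\eps<1$, let $b$ have a density $b(t)$ proportional to $(\sin(\eps t/4)/t)^4$, and let $a$ have the density $(1+\cos t)\,b(t)$. If $f$ is admissible for $\tau<1-\eps$, then $fb$ is integrable and its Fourier transform vanishes at $\pm1$. So $\Wcal_\tau(a,b)=0$, while $f=\cos$ shows $\Wcal_1(a,b)\ge\frac12$. The limit of $V_N$ is therefore zero for $\lambda<(1-\eps)\frac\pi2$ and at least $\frac12$ for $\lambda\ge\frac\pi2$.

We turn to partitions, that is, to the best possible discretization of the condition into $N$ values. Its effect is to blur $a$ and $b$ by Gaussian noise whose standard deviations have geometric mean at least $N^{-1/n}$.

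\begin{theorem}\label{thm:box}
Let Assumptions \ref{ass:y} and \ref{ass:x} hold. If $n\to\infty$ and $(\log N)/n\to\kappa\in[0,\infty)$, then
\begin{align*}
\Vbox_N\to\Omega(\kappa)=\max\big\{\Wcal(\mu_a^A,\mu_b^A):\ 0\le A\le I,\ \det(I-A^2)\ge e^{-2\kappa}\big\},
\end{align*}
where $A$ ranges over symmetric $k\times k$ matrices. In particular $\Vbox_N\to0$ if $\log N=o(n)$.
\end{theorem}
\begin{proof}
The laws $\mu_a^v,\mu_b^v$ depend continuously on $v$ in the metric $\Wcal$. By compactness the maximum exists and $\Omega$ is right-continuous. For fixed $m\ge k$ and large $n$, the first $m$ rows of $y\sim\sigma$ have the density \cite[Ch.~7]{eaton}
\begin{align}\label{eq:corner}
Z_n\det(I-v^Tv)^{(n-m-k-1)/2}\,1_{\|v\|<1},\qquad v\in\RR^{m\times k}.
\end{align}
Here $c\le Z_n\le Cn^{mk/2}$, since the power of the determinant is at most $1$, and at least $c$ for $\|v\|\le n^{-1/2}$.

We begin with the upper bound. Replacing $a,b$ by $a',b'$ changes $\Vbox_N$ and $\Omega$ by at most $\Wcal(a,a')+\Wcal(b,b')$. So we may assume that $a$ and $b$ have bounded continuous densities with respect to $\gamma_k$. If $\alpha$ is the one of $a$, then $\mu_a^v$ has the density
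\begin{align*}
\alpha_v(x)=\EE_{g\sim\gamma_k}\big[\alpha\big(v^Tx+(I-v^Tv)^{1/2}g\big)\big]
\end{align*}
with respect to $\gamma_n$. Hence $\langle\alpha_v,\alpha_{v'}\rangle_{L^2(\gamma_n)}=\Lambda(v^Tv')$, where $\Lambda(S)=\EE[\alpha(g)\alpha(g')]$ for jointly Gaussian $g,g'\sim\gamma_k$ with cross-covariance $S$. The function $\Lambda$ is continuous on $\{\|S\|\le1\}$ and does not depend on $n$.

Consider $D=\sum_{j\le N}1_{C_j}f_j\in\Dcal$ and a cell with $\sigma(C_j)>0$. Let $\EE_j$ denote the expectation over independent $y,y'\sim\sigma(\cdot\,|\,C_j)$. The matrix $\EE_j[yy^T]$ has eigenvalues $\nu_1\ge\nu_2\ge\dots\ge0$ with sum $k$. Let $\Pi_j$ be the projection onto its first $m$ eigenvectors. Then
\begin{align*}
\EE_j|y^Ty'-y^T\Pi_jy'|^2=\sum_{i>m}\nu_i^2\le k^2/m.
\end{align*}
By uniform continuity of $\Lambda$,
\begin{align*}
\big\|\EE_j\alpha_y-\EE_j\alpha_{\Pi_jy}\big\|_{L^2(\gamma_n)}^2=\EE_j\big[\Lambda(y^Ty')-\Lambda(y^T\Pi_jy')\big]\le\eps_m^2,
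\end{align*}
where $\eps_m\to0$ as $m\to\infty$, uniformly in $n$ and the cell. The same holds for $b$. By the Gaussian Poincar\'e inequality $f_j$ has variance at most $1$ under $\gamma_n$. The Cauchy--Schwarz inequality thus gives
\begin{align*}
\EE_j\int f_j\,d(\mu_a^y-\mu_b^y)\le2\eps_m+\EE_j\Wcal\big(\mu_a^{\Pi_jy},\mu_b^{\Pi_jy}\big).
\end{align*}
Fix $\delta>0$. By \eqref{eq:polar} the last distance is at most $\Omega(\kappa+\delta)$ unless $\det(I-y^T\Pi_jy)<e^{-2(\kappa+\delta)}$, and it never exceeds $\Wcal(a,b)$. By \eqref{eq:corner} and rotation invariance, the union over $j$ of these exceptional sets has $\sigma$-measure at most
\begin{align*}
N\cdot Cn^{mk/2}e^{-(\kappa+\delta)(n-m-k-1)}=o(1).
\end{align*}
Summing over the cells yields $\limsup\Vbox_N\le2\eps_m+\Omega(\kappa+\delta)$. Let $m\to\infty$ and $\delta\to0$.

The lower bound is trivial for $\kappa=0$. For $\kappa>0$ we use a random covering, as in \cite{wyner}. By continuity it suffices to treat $A$ with $\det(I-A^2)>e^{-2\kappa}$. Let $f$ be an optimal Lipschitz-1 function for $\Wcal(\mu_a^A,\mu_b^A)$, and draw $y^1,\dots,y^N$ independently from $\sigma$. For each $y$ the matrix $(y^j)^Ty$ has the density \eqref{eq:corner} with $m=k$. For fixed $\delta>0$ and large $n$, it lies within $\delta$ of $A$ with probability at least $e^{-(\kappa-c)n}$.

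Hence there is a realization for which all $y$ outside a set of measure $o(1)$ admit an index $j$ with $|(y^j)^Ty-A|\le\delta$. Put $y$ into the cell of the first such index, or into $C_1$ if there is none, and let $f_j(x)=f((y^j)^Tx)$. Under $\mu_a^y$ the vector $(y^j)^Tx$ has law $\mu_a^v$ with $v=(y^j)^Ty$, and likewise for $b$. Therefore
\begin{align*}
\liminf\Vbox_N\ge\inf_{|v-A|\le\delta,\ \|v\|\le1}\int f\,d(\mu_a^v-\mu_b^v),
\end{align*}
which tends to $\Wcal(\mu_a^A,\mu_b^A)$ as $\delta\to0$.
\end{proof}

In the simplest example the data are standard Gaussian and independent of the unit vector $y$, while the generator $z-\langle z,y\rangle y$ collapses one direction.

\begin{corollary}\label{cor:collapse}
Let $k=1$, $n\ge2$, $a=\gamma_1$ and $b=\delta_0$, so that \eqref{eq:exchange} equals $W=\sqrt{2/\pi}$.
\begin{itemize}
\item[(a)] Let $n\to\infty$. If $(\log N)/n\to\kappa$, then $W-\Vbox_N\to We^{-\kappa}$. If $(\log N)/\sqrt n\to\lambda>0$, then $W-V_N$ has a limit between $c/(1+\lambda)$ and $C/(1+\lambda)$.
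\item[(b)] For all $n$ and $N$ we have $V_N\le C\log(nN)/\sqrt n$.
\item[(c)] For all $n$ and $N$ we have
$c_nN^{-1/(n-1)}\le W-V_N\le W-\Vbox_N\le C_nN^{-1/(n-1)}$.
\end{itemize}
Here $c,C$ are absolute constants and $c_n,C_n>0$ depend on $n$ only.
\end{corollary}
\begin{proof}
Let $\omega(t)=\gamma_1([|t|,\infty))$. For every Lipschitz-1 function $h$,
\begin{align}\label{eq:tail}
\int h\,d(a-b)=\int\sgn(t)h'(t)\,\omega(t)\,dt,\qquad\int\omega(t)\,dt=W.
\end{align}

(a) We have $\Wcal(\mu_a^A,\mu_b^A)=W(1-\sqrt{1-A^2})$, so the first claim is Theorem \ref{thm:box}. For the second we use Theorem \ref{thm:width}, and \eqref{eq:jackson} gives the upper bound. If $f$ is admissible in \eqref{eq:Wtau}, Bernstein's inequality gives $|f''|\le\tau$. Thus $f'(t)-f'(-t)\le1$ for $0\le t\le\frac1{2\tau}$, and \eqref{eq:tail} shows $W-\Wcal_\tau(a,b)\ge\int_0^{1/(2\tau)}\omega\ge c/(1+\tau)$.

(b) With $K=nN$ we may assume that $n$ is large and $\log K\le\sqrt n$. Let $D\in\Dcal$ be smooth of width $N$. Then \eqref{eq:close} and \eqref{eq:growth} hold for $\eta_n=h_D$ with absolute constants. For real $|t|\le r_n/4$ the function $H_n$ is bounded by $C$ on the disc of radius $r_n/(4\log K)$ around $t$. Cauchy's estimate gives $|H_n'(t)|\le C(\log K)/\sqrt n$, and therefore
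\begin{align*}
|h_D'(t)-h_D'(-t)|\le C(1+t^2)(\log K)/\sqrt n.
\end{align*}
For $|t|>r_n/4$ this bound is trivial. Insert it into \eqref{eq:tail}.

(c) For the last inequality, split $\Sph^{n-1}$ into at most $N$ cells of diameter at most $C_nN^{-1/(n-1)}$ and use $f_j(x)=|\langle x,y^j\rangle|$ with a point $y^j$ of the cell.

For the first, let $D\in\Dcal$ be smooth of width $N$ and put $M(x,y)=\langle y,\nabla_xD(x,y)\rangle$. Then $h_D'(t)=\EE[M(x,y)\,|\,\langle x,y\rangle=t]$, where $x\sim\gamma_n$ is independent of $y$. On $[-1,1]$ the ratio of $\omega$ to the Gaussian density is bounded below. Moreover $1-sM\ge\frac12(s-M)^2$ for $s=\pm1$. So \eqref{eq:tail} gives
\begin{align*}
W-J(D)\ge c\,\EE\big[1_{|x|\le1}\big(\sgn\langle x,y\rangle-M(x,y)\big)^2\big].
\end{align*}
On each sphere $|x|=r$ the kernel $M$ has rank at most $nN$. For odd $\ell$, the kernel $\sgn\langle x,y\rangle$ has a singular value of order $\ell^{-n/2}$ with multiplicity of order $\ell^{n-2}$ \cite[App.~D]{bach}. By the Schmidt--Eckart--Young theorem the mean square error on each sphere is at least $c_n\sum\ell^{-2}$, summed over odd $\ell\ge C_nN^{1/(n-1)}$. This proves the claim.
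\end{proof}

The bounds in high dimension use that $D$ is Lipschitz-1 in $x$ everywhere, as \eqref{eq:exchange} demands. They do not extend to constraints imposed only on average, such as a gradient penalty. In the example of Corollary \ref{cor:collapse}, the function $D=\frac12\langle x,y\rangle^2$ has width $n(n+1)/2$, satisfies $\EE|\nabla_xD|^2\le1$ under both data and generator, and achieves $J(D)=\frac12$. Inside $\Dcal$, the same value requires width $e^{c\sqrt n}$.

\begin{thebibliography}{99}

\bibitem{adler} {\sc Adler, J., and \"Oktem, O.} Deep Bayesian inversion. arXiv:1811.05910, 2018.

\bibitem{atkinson} {\sc Atkinson, K., and Han, W.} {\em Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{bach} {\sc Bach, F.} Breaking the curse of dimensionality with convex neural networks. {\em J. Mach. Learn. Res. 18}, 19 (2017), 1--53.

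\bibitem{ball} {\sc Ball, K.} An elementary introduction to modern convex geometry. In {\em Flavors of Geometry}. Cambridge University Press, 1997, pp.~1--58.

\bibitem{chakrabarti} {\sc Chakrabarti, A., and Regev, O.} An optimal lower bound on the communication complexity of gap-Hamming-distance. {\em SIAM J. Comput. 41} (2012), 1299--1317.

\bibitem{chemseddine} {\sc Chemseddine, J., Hagemann, P., Steidl, G., and Wald, C.} Conditional Wasserstein distances with applications in Bayesian OT flow matching. {\em J. Mach. Learn. Res. 26} (2025).

\bibitem{diakonikolas} {\sc Diakonikolas, I., Kane, D.~M., and Stewart, A.} Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In {\em FOCS} (2017).

\bibitem{eaton} {\sc Eaton, M.~L.} {\em Group Invariance Applications in Statistics}. Institute of Mathematical Statistics, 1989.

\bibitem{hormander} {\sc H\"ormander, L.} {\em The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

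\bibitem{jl} {\sc Johnson, W.~B., and Lindenstrauss, J.} Extensions of Lipschitz mappings into a Hilbert space. {\em Contemp. Math. 26} (1984), 189--206.

\bibitem{kamath} {\sc Kamath, P., Montasser, O., and Srebro, N.} Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In {\em COLT} (2020).

\bibitem{kellogg} {\sc Kellogg, O.~D.} On bounded polynomials in several variables. {\em Math. Z. 27} (1928), 55--64.

\bibitem{lee} {\sc Lee, T., and Shraibman, A.} An approximation algorithm for approximation rank. In {\em IEEE Conference on Computational Complexity} (2009).

\bibitem{martin} {\sc Martin, J.} About exchanging expectation and supremum for conditional Wasserstein GANs. arXiv preprint, March 2021.

\bibitem{miyato} {\sc Miyato, T., and Koyama, M.} cGANs with projection discriminator. In {\em ICLR} (2018).

\bibitem{nilesweed} {\sc Niles-Weed, J., and Rigollet, P.} Estimation of Wasserstein distances in the spiked transport model. {\em Bernoulli 28} (2022), 2663--2688.

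\bibitem{razborov} {\sc Razborov, A.~A.} Quantum communication complexity of symmetric predicates. {\em Izv. Math. 67} (2003), 145--159.

\bibitem{rudin} {\sc Rudin, W.} {\em Function Theory in the Unit Ball of $\CC^n$}. Springer, 1980.

\bibitem{stenger} {\sc Stenger, F.} {\em Numerical Methods Based on Sinc and Analytic Functions}. Springer, 1993.

\bibitem{wyner} {\sc Wyner, A.~D.} Random packings and coverings of the unit $n$-sphere. {\em Bell Syst. Tech. J. 46} (1967), 2111--2118.

\bibitem{yehudai} {\sc Yehudai, G., and Shamir, O.} On the power and limitations of random features for understanding neural networks. In {\em NeurIPS} (2019).

\bibitem{zhao} {\sc Zhao, Z., and Li, S.} Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.

\end{thebibliography}
\end{document}
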